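\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\newcommand{\name}{\emph{Cactus}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\T}{{\scriptscriptstyle\top}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\He}{He}

\title{\name{}: Column-Sparse Low-Rank Matrix Estimation\\ Down to a Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How weak can a column-sparse, low-rank matrix be, and still be recovered efficiently from noisy observations? Consider an $m$-by-$n$ matrix of rank $r\gg\log n$, with singular values $x$ and with $t=o(n)$ nonzero columns, observed in Gaussian noise of variance $1/n$. In the critical regime $t\asymp r\sqrt n$, $m\asymp n$, we find a sharp threshold at
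\[
x^4\cdot\min_{\gamma>0}\Big(e^\gamma+\frac{\kappa}{\gamma}\Big)=\frac mn\,,\qquad \kappa=\frac{r^2n}{2t^2}\,.
\]
It lies strictly below the BBP transition of the singular value decomposition. Above the threshold, a new $O(n^3)$ algorithm finds the nonzero columns exactly and attains the error of an oracle that knows the right singular vectors. The guarantee holds for deterministic signals, of any rank, under bounds on their singular values and column leverages. Below the threshold, for signals with Gaussian factors, no polynomial of degree up to a constant multiple of $r$ does asymptotically better than the zero estimator.
\end{abstract}

\section{Introduction}

Let $X$ be an unknown $m$-by-$n$ matrix of rank $r$, which we wish to estimate from
\begin{equation}\label{model}
Y=X+Z/\sqrt n\,,
\end{equation}
where $Z$ has independent $\Nc(0,1)$ entries and $m/n\to\beta\in(0,\infty)$. The default estimator is the Truncated Singular Value Decomposition (TSVD) of $Y$. It has a well-known limit. At fixed rank, a component of $X$ with singular value $x$ is visible in the leading singular vectors of $Y$ only if $x^4>\beta$. This is the BBP transition \cite{BBP,BGN}.

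\paragraph{Column sparsity.}
Suppose that only $t$ columns of $X$, the \emph{active} ones, are nonzero. This models, for instance, cell type confounding in DNA methylation data \cite{Rahmani}. Gavish, Schweiger, Rahmani and Halperin \cite{GSRH} proposed the ReFACTor algorithm, which ranks the columns by their energy along the leading singular vectors. For $r=1$ and $x$ well above the BBP transition, they proved that it improves on TSVD. They also compared it with the method of Johnstone and Lu (JL) \cite{JL}, which ranks the columns by their norms. In their simulations ReFACTor lost its advantage when the signal was weak or the rank was high. These are the two conditions studied here.

\paragraph{Connections with sparse PCA.}
Minimax rates for principal subspaces with a common support are given in \cite{CMW,VL}. The analysis of selection by column norms \cite{JL,AW,CMW} requires each active column to have energy of order $\sqrt{\log n/n}$. At fixed rank, covariance thresholding removes the logarithm \cite{DM16}. In rank one, Feldman, Misiakiewicz and Romanov \cite{FMR} found the exact phase transition of this family of algorithms at $t\asymp\sqrt n$. That transition is not a limit on efficient computation, since Novikov \cite{Novikov} handles any constant signal strength at $t\asymp\sqrt n$ in larger polynomial time. For $t\gg\sqrt n$ in rank one, there is low-degree evidence that the BBP transition cannot be improved by a constant factor \cite{DKWB}.

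Sharp lower bounds for estimation by polynomials of growing degree were obtained by Sohn and Wein \cite{SohnWein}, building on \cite{SchrammWein}. They treat the planted submatrix, and show that the BBP transition remains the threshold at growing rank when the factors have independent entries. In rank one, polynomials are closely tied to approximate message passing \cite{MW,Li}. These results do not cover a support shared by a growing number of components.

\paragraph{Motivation: What is the best way to score a column?}
Column norms and leading singular vectors each use part of the evidence that a column is active. We ask how all of it should be combined, and how weak a signal can then be recovered.

\paragraph{The algorithm.}
Fix $x,\kappa>0$ and an integer $N$. Put $\lambda=x^4/\beta$ and $\exp_N(u)=\sum_{i=0}^Nu^i/i!$. For a real or complex $m$-by-$n$ matrix $M$ let $H=M^\T M$, with no complex conjugation. Starting from $F^{(0)}=0$, define column scores by
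\begin{equation}\label{F}
F^{(k+1)}_j(M)=\sqrt{\frac{\kappa n}{2}}\sum_{p=1}^N\Big(\frac{x^2}{\beta}\Big)^p\big(H(\Omega_kH)^{p-1}\big)_{jj}\,,\qquad
\Omega_k=\diag\big(\exp_N(F^{(k)}_j(M))\big)_{j\le n}\,.
\end{equation}
Their scalar counterpart is
\begin{equation}\label{gamma}
\gamma_0=0\,,\qquad \gamma_{k+1}=\kappa\sum_{p=1}^N\lambda^p\exp_N(\gamma_k)^{p-1}\,.
\end{equation}
Write $F=F^{(N)}$ and $\Gamma=\gamma_N$. Let $d$ be the degree of the polynomial $F$, let $K=2^d$, and let $W_0,\dots,W_K$ be independent copies of $Z$, drawn by the algorithm. Our statistic evaluates $F$ after adding \emph{imaginary} noise to the data:
\begin{equation}\label{T}
T_j(Y)=\frac1K\sum_{k=1}^K\operatorname{Re}F_j\big(Y+\mathrm{i}\,W_k/\sqrt n\big)\,.
\end{equation}
Write $[Y]_j$ for a column of $Y$ and $Y_J$ for the submatrix on a set $J$ of columns. Given constants $\delta,c_0,c_1>0$, the \name{} estimator has four steps.
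\begin{enumerate}
\item \emph{Split.} Form $Y'=(Y+\sqrt{\delta/n}\,W_0)/\sqrt{1+\delta}$ and $Y''=Y-W_0/\sqrt{\delta n}$.
\item \emph{Screen.} Let $J=\{j:T_j(Y')>\Gamma/2\}$, where $T$ and $\Gamma$ are computed with $x/\sqrt{1+\delta}$ in place of $x$.
\item \emph{Select.} Let $\hat U$ hold the leading $\min(\lfloor c_1\sqrt n\rfloor,|J|)$ left singular vectors of $Y'_J$. Set
\[
\hat S=\{j:\norm{\hat U^\T[Y'']_j}>c_0n^{-1/4}\}\,.
\]
\item \emph{Denoise.} Replace each singular value $y$ of $Y_{\hat S}$ by $y-\beta/y$ if $y^2>\beta+x^2/2$, and by zero otherwise. Fill the other columns with zeros to obtain $\hat X$.
\end{enumerate}
Step 3 uses the ReFACTor statistic, with factors estimated from the screened columns. The whole procedure takes a bounded number of matrix products and two SVDs. It does not need to know $r$ or $t$.

\paragraph{Synopsis.}
Define
\begin{equation}\label{lambdastar}
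\lambda_*(\kappa)=\Big[\min_{\gamma>0}\Big(e^\gamma+\frac\kappa\gamma\Big)\Big]^{-1}=\frac{e^{-g}}{1+g}\,,\qquad\text{where } g>0 \text{ solves } g^2e^g=\kappa\,.
\end{equation}
This function decreases continuously from $1$ to $0$, and the BBP transition is at $\lambda=1$. With $\kappa=r^2n/(2t^2)$, we prove that \name{} finds the active columns exactly when $\lambda>\lambda_*(\kappa)$, and that low-degree polynomials learn almost nothing about $X$ when $\lambda<\lambda_*(\kappa)$. To our knowledge, no matching upper and lower bounds at a threshold below BBP were known for this problem.

Several ingredients come from elsewhere. Truncated exponential weights are used for hidden cliques and submatrices in \cite{DM15,HWX}, and reweighting by leverage scores in \cite{HSSS}. Imaginary noise is a debiasing device from the measurement error literature \cite{NS}. The splitting in Step 1 is standard; see \cite{DKWB}. Cactus graphs are familiar from traffic probability \cite{CDM}. Lemma~\ref{graph:lem} adapts the method of Mingo and Speicher \cite{MS}, and Lemma~\ref{dual:lem} adapts the dual certificate of Sohn and Wein \cite{SohnWein}.

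\section{Setup and notation}

Let $X=A\Sigma B^\T$ be a compact SVD, with $\Sigma=\diag(x_1,\dots,x_r)$, and let $G=X^\T X$. Let $S$ be the set of active columns and $t=|S|$. The \emph{leverage} of column $j$ is $\ell_j=(BB^\T)_{jj}$. We write $X\in\Xc(x,\kappa,L)$ if
\[
x\le x_i\le L\quad(i\le r)\,,\qquad \sqrt{2\kappa/n}\le\ell_j\le L/\sqrt n\quad(j\in S)\,.
\]
The leverages sum to $r$, so $r\le Lt/\sqrt n$. If they all equal $r/t$, we may take $\kappa=r^2n/(2t^2)$.

The \emph{Gaussian factor model} with parameters $(x,r,\rho)$ is
\begin{equation}\label{prior}
X_{ij}=\frac{x}{\sqrt{\rho mn}}\;s_j\langle\xi_i,\zeta_j\rangle\,,\qquad \xi_i,\zeta_j\sim\Nc(0,I_r)\,,\quad s_j\sim\mathrm{Bernoulli}(\rho)\,,
\end{equation}
with all variables independent of each other and of $Z$. Here $t\approx\rho n$ and $\E\norm{X}_F^2=x^2r$.

For a matrix, $\norm{\cdot}$ is the operator norm. As in \cite{GSRH}, ``with high probability'' means with probability $1-O(1/n)$. Constants may depend on $\beta,x,\kappa,L,N$, but never on $X,r,t,\rho$ or $n$.

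\section{Merits of the \name{} statistic}

This section is motivation only, and the proofs do not rely on it.

Let $y_i$ and $\mathbf v_i$ be the singular values and right singular vectors of $Y$. With $M=Y$ and $\Omega=I$, the $p$-th term of \eqref{F} is proportional to $\sum_iy_i^{2p}(v_i)_j^2$. For $p=1$ this is the JL statistic. For large $p$ it concentrates on the leading singular vectors, as ReFACTor does. Once debiased, the terms carry nearly independent evidence about column $j$, and the $p$-th has squared signal-to-noise ratio $\kappa\lambda^p$. Below the BBP transition these add up to only $\kappa\lambda/(1-\lambda)$, which cannot isolate $o(n)$ columns.

However, weak evidence about the \emph{other} columns helps. Suppose that they have been scored with squared signal-to-noise ratio $\gamma$. Weighting each of them by its likelihood ratio multiplies the contribution of the $p$-th term by $e^{(p-1)\gamma}$. One round therefore maps
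\[
\gamma\ \longmapsto\ \frac{\kappa\lambda}{1-\lambda e^\gamma}\,.
\]
A fixed point satisfies $1/\lambda=e^\gamma+\kappa/\gamma$. For $\lambda<\lambda_*(\kappa)$ the iteration stalls at such a point. For $\lambda>\lambda_*(\kappa)$ there is none, and the evidence grows without bound.

Reusing the data in this way creates large biases. The imaginary noise removes them all, because every positive power of an entry of $Z+\mathrm iW_k$ has mean zero. Hence $\E T_j(Y)=F_j(X)$ exactly.

\section{Main results}

\begin{theorem}\label{upper:thm}
{\bf \name{} recovers the active columns above the threshold.}
Fix $x,\kappa,L>0$ with $x^4/\beta>\lambda_*(\kappa)$. There exist $\rho_0>0$ and constants $N,\delta,c_0,c_1$ such that, uniformly over $X\in\Xc(x,\kappa,L)$ with $t\le\rho_0n$, with high probability
\[
\hat S=S\,.
\]
If moreover $t=o(n)$, then for every fixed $\epsilon>0$, with high probability
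\begin{equation}\label{loss}
\Big|\,\norm{\hat X-X}_F^2-\sum_{i=1}^r\frac{\beta x_i^2}{x_i^2+\beta}\Big|\le\epsilon r\,.
\end{equation}
\end{theorem}

The sum in \eqref{loss} is the Bayes risk of an oracle that is given $\Sigma$ and $B$, when $A$ has independent $\Nc(0,1/m)$ entries.

\begin{theorem}\label{lower:thm}
{\bf Low-degree polynomials fail below the threshold.}
Fix $x,\kappa>0$ with $x^4/\beta<\lambda_*(\kappa)$. There exist $c,C,\rho_0>0$ such that the following holds for large $n$. In the Gaussian factor model, let
\[
\rho\le\rho_0\,,\qquad \frac{r^2}{2\rho^2n}\le\kappa\,,\qquad D\le c\rho\sqrt n\,.
\]
Then every polynomial $f(Y)$, and every matrix $\tilde X(Y)$ of polynomials, of degree at most $D$ satisfy
\[
\E\,(f(Y)-s_1)^2\ge\rho-C\rho^2\,,\qquad \E\norm{\tilde X(Y)-X}_F^2\ge\E\norm{X}_F^2-C\rho^2\,.
\]
\end{theorem}

The zero estimator has errors $\rho$ and $\E\norm X_F^2$, so polynomials gain almost nothing over it. Failure at degree $D\gg\log n$ is a standard form of evidence for computational hardness \cite{SchrammWein,SohnWein}. It is not a proof that every efficient algorithm fails.

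The two theorems meet.

\begin{theorem}\label{sharp:thm}
{\bf The threshold is sharp.}
In the Gaussian factor model, let $r/\log n\to\infty$, $\rho\to0$ and $r^2/(2\rho^2n)\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item If $x^4/\beta>\lambda_*(\kappa)$, then \name{}, suitably tuned, returns $\hat S=S$ with high probability, and $\norm{\hat X-X}_F^2/\norm X_F^2\to\beta/(x^2+\beta)$ in probability.
\item If $x^4/\beta<\lambda_*(\kappa)$, there is $c>0$ such that every polynomial estimator of degree at most $cr$ has $\E\norm{\tilde X-X}_F^2\ge(1-O(r/n))\,\E\norm X_F^2$.
\end{enumerate}
\end{theorem}

Thus the error jumps at the threshold from its trivial value to its oracle value. Some values of the threshold are:
\[
\begin{array}{c|cccc}
t/(r\sqrt n)&0.1&1&10&\to\infty\\\hline
\lambda_*&0.03&0.38&0.87&\to1
\end{array}
\]
When $r\sqrt n\ll t\ll n$, Theorem~\ref{lower:thm} applies with $\kappa$ arbitrarily small, and hence to every fixed $x$ below the BBP transition.

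\section{Proof setup and useful lemmas}

We begin with the noiseless recursion.

\begin{lemma}\label{scalar:lem}
{\bf The evidence diverges above the threshold.}
If $\lambda>\lambda_*(\kappa)$, then $\Gamma\to\infty$ as $N\to\infty$.
\end{lemma}

\begin{lemma}\label{mean:lem}
{\bf The noiseless score is large in active columns.}
Let $X\in\Xc(x,\kappa,L)$. Then $F_j(X)\ge\Gamma$ for $j\in S$, and $F_j(X)=0$ for $j\notin S$.
\end{lemma}

To control the noise we expand $F$ in graphs. A \emph{graph} is a finite bipartite multigraph with row vertices and column vertices. It is \emph{even} if all its degrees are even. A \emph{labeling} $\phi$ maps row vertices to $\{1,\dots,m\}$ and column vertices to $\{1,\dots,n\}$, not necessarily injectively. For a graph $\alpha$ with root $o$, put
\[
\alpha_j(M)=\sum_{\phi:\,\phi(o)=j}\ \prod_{\text{edges }uv}M_{\phi(u)\phi(v)}\,.
\]
A \emph{cactus} is a connected graph, rooted at a column vertex of degree two, in which every row vertex has degree two and every edge lies on exactly one cycle. A double edge counts as a cycle. Automorphisms fix the root and act on vertices and edges. A cactus with $p$ row vertices and $c$ cycles has $2p$ edges and $p-c$ non-root column vertices.

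\begin{lemma}\label{cactus:lem}
{\bf Cactus expansion.}
There is a finite set $\Cc$ of non-isomorphic cacti, depending only on $N$, such that
\[
F_j(M)=\sum_{\alpha\in\Cc}\frac{(2\kappa n)^{c(\alpha)/2}(x^2/\beta)^{p(\alpha)}}{|\Aut\alpha|}\,\alpha_j(M)\,,\qquad
\Gamma=\sum_{\alpha\in\Cc}\frac{(2\kappa)^{c(\alpha)}\lambda^{p(\alpha)}}{|\Aut\alpha|}\,.
\]
\end{lemma}

\begin{lemma}\label{graph:lem}
{\bf Each cycle costs one leverage.}
Suppose that $\norm X\le L$ and that all rows of $A$ and $B$ have squared norm at most $\ell$. Let $\alpha$ be a connected, even, rooted graph with $E$ edges and $V$ vertices. Then $|\alpha_j(X)|\le L^E\ell^{E-V+1}$. If the label of a second vertex is also fixed, the bound improves to $L^E\ell^{E-V+2}$.
\end{lemma}

The next lemma is the main step toward Theorem~\ref{upper:thm}. The scores of active and inactive columns are separated by $\Gamma$, while the noise has size only $\sqrt\Gamma$.

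\begin{lemma}\label{noise:lem}
{\bf The statistic is close to the noiseless score in most columns.}
Fix $N$ and $C_1$. There is $\rho_1>0$ such that, for $X\in\Xc(x,\kappa,L)$ with $t\le\rho_1n$, and for any deterministic probability vector $\mu$ with $\max_j\mu(j)\le C_1/\sqrt n$,
\[
\Pr\Big\{\sum_j\mu(j)\big(T_j(Y)-F_j(X)\big)^2>3\Gamma\Big\}=O(n^{-2})\,.
\]
\end{lemma}

\begin{lemma}\label{narrow:lem}
{\bf Noise is harmless in narrow submatrices.}
For every $\epsilon>0$ there is $\eta\in(0,\beta/2)$, depending only on $\epsilon,\beta,L$, with the following property. For $X\in\Xc(x,\kappa,L)$, with high probability all sets $J$ with $|J|\le\eta n$ satisfy
\[
\norm{Y_J^\T Y_J-\beta I-X_J^\T X_J}\le\epsilon\,,\qquad\norm{A^\T(Y_J-X_J)}\le\epsilon\,.
\]
\end{lemma}

For the lower bound, identify an array $\alpha$ of $m\times n$ nonnegative integers with the graph that has $\alpha_{ij}$ edges between row $i$ and column $j$, and no isolated vertices. Write $|\alpha|$ for its number of edges, $\col(\alpha)$ for its set of columns, and $\alpha!=\prod\alpha_{ij}!$. A \emph{pairing} of a graph matches up the edges at each vertex, and so splits the graph into closed trails. By Wick's formula,
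\begin{equation}\label{wick}
\Mc(\alpha):=\E\prod_{i,j}\langle\xi_i,\zeta_j\rangle^{\alpha_{ij}}=\sum_{\text{pairings of }\alpha}r^{\#\text{trails}}\,.
\end{equation}
This vanishes unless $\alpha$ is even, in which case $|\alpha|$ is even too. Put
\[
\theta=\frac{x^2}{\rho m}\,,\qquad\bar\rho=\frac{\rho^2}{1-\rho}\,,\qquad
\wt(\alpha)=\frac{\bar\rho^{|\col(\alpha)|}\,\theta^{|\alpha|}\,\Mc(\alpha)^2}{\alpha!}\,,\qquad
Q=\sum_{\substack{\alpha\text{ connected}\\1\in\col(\alpha),\ |\alpha|\le2D}}|\alpha|\wt(\alpha)\,.
\]

\begin{lemma}\label{dual:lem}
{\bf Only connected graphs help.}
In the Gaussian factor model, estimators of degree at most $D$ satisfy $\E(f-s_1)^2\ge\rho-\bar\rho-Q$ and $\E\norm{\tilde X-X}_F^2\ge\E\norm X_F^2-Q$.
\end{lemma}

\begin{lemma}\label{moment:lem}
{\bf An upper bound on the moments.}
A connected graph with $E$ edges and $V$ vertices has $\Mc(\alpha)\le(r+E)^{E-V+1}$.
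\end{lemma}

\section{Proofs}

The lemmas are proved in the Supporting Information, which follows the Conclusion.

\paragraph{Proof of Theorem \ref{upper:thm}.}
Choose $\delta$ so that $x'=x/\sqrt{1+\delta}$ still satisfies $x'^4/\beta>\lambda_*(\kappa)$. Then
\[
Y'=X'+Z'/\sqrt n\,,\qquad Y''=X+\sqrt{1+1/\delta}\;Z''/\sqrt n\,,
\]
where $X'=X/\sqrt{1+\delta}\in\Xc(x',\kappa,L)$ and $Z',Z''$ are independent copies of $Z$. Choose $\epsilon\in(0,1)$ with $\sqrt{3x'^2/4-2\epsilon}-\epsilon\ge x'/2$, and take $\eta$ from Lemma~\ref{narrow:lem}. By Lemma~\ref{scalar:lem}, choose $N$ with $\Gamma\ge\max(48,24/\eta)$. Let $\rho_0\le\min(\rho_1,\eta/2)$ and $c_1=L\rho_0$, so that $r\le\lfloor c_1\sqrt n\rfloor$.

\emph{Screening.} For $j\in S$ define the probability vector $\mu_j(k)=G_{jk}^2/(G^2)_{jj}$, which is supported on $S$. Since $G_{jk}^2\le G_{jj}G_{kk}$ and $(G^2)_{jj}\ge x^2G_{jj}$, its entries are at most $L^3/(x^2\sqrt n)$. Apply Lemma~\ref{noise:lem} to $Y'$, with each $\mu_j$ and with the uniform vector. By Lemma~\ref{mean:lem}, a column $k$ that lies in exactly one of $J$ and $S$ has $|T_k(Y')-F_k(X')|\ge\Gamma/2$. So with high probability these columns have mass at most $12/\Gamma$ under every one of our vectors. Hence
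\[
|J|\le t+12n/\Gamma\le\eta n\,,\qquad\mu_j(J)\ge3/4\quad\text{for all }j\in S\,.
\]

\emph{Selection.} Lemma~\ref{narrow:lem} is uniform over sets, so it applies to $Y'_J$ although $J$ is random. Fix $j\in S$ and let $u=[X]_j/\norm{[X]_j}$, a unit vector in the range of $A$. The vector $X'^\T u$ is proportional to $[G]_j$, so
\[
\norm{X_J'^\T u}^2=\mu_j(J)\norm{X'^\T u}^2\ge3x'^2/4\,.
\]
Let $\hat V$ hold the right singular vectors of $Y'_J$ that correspond to $\hat U$. Since $X'_J$ has rank at most $r$, Weyl's inequality gives $\norm{Y'_Jv}^2\le\beta+\epsilon$ for unit vectors $v\perp\hat V$. For such $v$ it follows that $\norm{X'_Jv}^2\le2\epsilon$. Therefore $\norm{\hat V^\T X_J'^\T u}^2\ge3x'^2/4-2\epsilon$, and the second bound of Lemma~\ref{narrow:lem} yields
\[
x'/2\le\norm{\hat V^\T Y_J'^\T u}\le\norm{Y_J'}\,\norm{\hat U^\T u}\le\sqrt{L^2+\beta+1}\;\norm{\hat U^\T u}\,.
\]
Also $\norm{[X]_j}\ge x'(2\kappa/n)^{1/4}$. With $c_0=x'^2(2\kappa)^{1/4}/(4\sqrt{L^2+\beta+1})$ we obtain
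\[
\norm{\hat U^\T[X]_j}\ge2c_0n^{-1/4}\qquad\text{for every }j\in S\,,
\]
while $[X]_j=0$ for $j\notin S$. Since $Z''$ is independent of $\hat U$, Gaussian concentration gives $\max_j\norm{\hat U^\T[Z'']_j}\le\sqrt{c_1}\,n^{1/4}+2\sqrt{\log n}$ with high probability. If $\rho_0$ is small enough, the noise in Step 3 is thus smaller than $c_0n^{-1/4}$ in every column. Hence $\hat S=S$.

\emph{Denoising.} Let $t=o(n)$ and restrict all matrices to the columns in $S$. Lemma~\ref{narrow:lem} now holds for every fixed $\epsilon$, so in operator norm
\[
Y_S^\T Y_S=\beta I+B\Sigma^2B^\T+o(1)\,,\qquad A^\T Y_S=\Sigma B^\T+o(1)\,.
\]
Step 4 returns $Y_S\,\varphi(Y_S^\T Y_S)$, where $\varphi(u)=(1-\beta/u)\mathbf 1\{u>\beta+x^2/2\}$. The spectrum stays away from the jump of $\varphi$. So $\varphi(Y_S^\T Y_S)$ differs from $B\Phi B^\T$, where $\Phi=\Sigma^2(\Sigma^2+\beta I)^{-1}$, by a matrix of norm $o(1)$ and rank at most $2r$. Up to $o(r)$, the loss is therefore
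\[
\norm{Y_SB\Phi-A\Sigma}_F^2=\tr\big(\Phi^2(\Sigma^2+\beta I)-2\Phi\Sigma^2+\Sigma^2\big)+o(r)=\sum_{i=1}^r\frac{\beta x_i^2}{x_i^2+\beta}+o(r)\,.
\]
\qed

\paragraph{Proof of Theorem \ref{lower:thm}.}
By Lemma~\ref{dual:lem}, it suffices to show that $Q=O(\bar\rho)$. Put $R=r+2D$. We bound one of the two factors $\Mc(\alpha)$ in $\wt(\alpha)$ by $R^{E-V+1}$, using Lemma~\ref{moment:lem}. We expand the other with the identity of power series
\[
\sum_\alpha\frac{\Mc(\alpha)}{\alpha!}\prod_{i,j}U_{ij}^{\alpha_{ij}}=\det(I-U^\T U)^{-r/2}=\exp\Big(\sum_{p\ge1}\frac r{2p}\tr(U^\T U)^p\Big)\,.
\]
It says that $\Mc(\alpha)/\alpha!$ is a sum over ordered lists of labeled cycles whose edges add up to $\alpha$. The $i$-th cycle has $p_i$ row \emph{slots} and $p_i$ column slots, and a list of $q$ cycles has weight $\frac1{q!}\prod_i\frac r{2p_i}$. Let $P=\sum_ip_i=|\alpha|/2\le D$.

\emph{Summing over labels.} Add one more column slot, the root, with label $1$. A labeling partitions the slots according to type and label. Let $k_{\rm c}$ be the number of column slots minus the number of column parts, and define $k_{\rm r}$ likewise for rows. Then $\alpha$ has $P+1-k_{\rm c}$ columns and $P-k_{\rm r}$ rows, so $E-V+1=k_{\rm c}+k_{\rm r}$. At most $n^{P-k_{\rm c}}m^{P-k_{\rm r}}$ labelings give any one partition. The sum of $\bar\rho^{|\col(\alpha)|}\theta^{2P}R^{E-V+1}$ over them is at most
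\[
\bar\rho\,\bar\lambda^P\omega_{\rm c}^{k_{\rm c}}\omega_{\rm r}^{k_{\rm r}}\,,\qquad\text{where}\quad
\bar\lambda=\frac{x^4n}{m(1-\rho)}\,,\quad\omega_{\rm c}=\frac R{\rho^2n}\,,\quad\omega_{\rm r}=\frac Rm\,.
\]
For small $\rho_0$ we have $\omega_{\rm r}\le\omega_{\rm c}$.

\emph{Summing over partitions.} Call two cycles, or a cycle and the root, adjacent if they have slots in the same part. Since $\alpha$ is connected and contains column $1$, a breadth-first search from the root reaches every cycle. It links one slot of each cycle, its \emph{entry}, to a slot of its parent in the same part. No cycle is linked to its parent's entry, since it would then be adjacent to its grandparent.

These links form a forest on the slots. Add extra links until each part is spanned by a tree. The resulting forest has $k_{\rm c}$ column links and $k_{\rm r}$ row links, and it determines the partition. We may therefore give each link the weight $\omega_{\rm c}$ or $\omega_{\rm r}$ and sum over links. There are $P^2$ pairs of slots of equal type, so all choices of extra links together contribute at most $(1+\omega_{\rm c})^{P^2}\le e^{\omega_{\rm c}DP}$. For any $\epsilon>0$ we also have $|\alpha|=2P\le(2/\epsilon)e^{\epsilon P}$. Thus
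\[
Q\le(2/\epsilon)\,\bar\rho\,\mathcal T\,,
\]
where $\mathcal T$ is the total weight of all trees of cycles hanging from the root, with no child attached at an entry. A cycle with $p$ rows now has weight $r\tilde\lambda^p/(2p)$, where $\tilde\lambda=\bar\lambda e^{\epsilon+\omega_{\rm c}D}$.

\emph{Summing over trees.} A cycle hanging from a column slot has $p$ choices of entry. It then offers $p-1$ column slots and $p$ row slots to its own children, and symmetrically for a row slot. By the exponential formula, the trees of depth at most $k$ hanging from a column slot, or from a row slot, have total weight $e^{a_k}$, or $e^{b_k}$. Here $a_0=b_0=0$ and
\[
a_{k+1}=\frac{r\omega_{\rm c}}2\sum_{p\ge1}\tilde\lambda^pe^{(p-1)a_k+pb_k}\,,\qquad
b_{k+1}=\frac{r\omega_{\rm r}}2\sum_{p\ge1}\tilde\lambda^pe^{pa_k+(p-1)b_k}\,.
\]
With $g$ as in \eqref{lambdastar}, our assumption is $1/\lambda>e^g+\kappa/g$. Choose $\epsilon$ so that $\lambda_1=\lambda e^{3\epsilon}$ satisfies $1/\lambda_1>e^g+(\kappa+\epsilon)/g$. The hypotheses on $r$ and $D$ give
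\[
\frac{r\omega_{\rm c}}2\le\kappa+c\sqrt{2\kappa}\,,\qquad\omega_{\rm c}D\le c\sqrt{2\kappa}+2c^2\,,\qquad\frac{r\omega_{\rm r}}2=O(\rho^2)\,.
\]
For small $c,\rho_0$ and large $n$, we thus have $r\omega_{\rm c}/2\le\kappa+\epsilon$ and $\tilde\lambda e^\epsilon\le\lambda_1$. If $a_k\le g$ and $b_k\le\epsilon$, then
\[
a_{k+1}\le\frac{(\kappa+\epsilon)\lambda_1}{1-\lambda_1e^g}\le g\,,\qquad b_{k+1}\le\frac{O(\rho^2)}{1-\lambda_1e^g}\le\epsilon\,,
\]
again for small $\rho_0$. By induction $\mathcal T\le e^g$, as required.
\qed

\paragraph{Proof of Theorem \ref{sharp:thm}.}
With high probability $t\sim\rho n$, so $r=o(t)$ and $r=o(m)$. By \eqref{DS} below, all singular values of the matrices with rows $(\xi_i)_{i\le m}$ and $(\zeta_j)_{j\in S}$ are $(1+o(1))\sqrt m$ and $(1+o(1))\sqrt t$. Hence $x_i=x+o(1)$ and $\ell_j\sim\norm{\zeta_j}^2/t$, uniformly in $i$ and in $j\in S$. Since $r\gg\log n$, with high probability all $\norm{\zeta_j}^2\sim r$, so $\ell_j\sim\sqrt{2\kappa/n}$.

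Thus $X\in\Xc(x-\epsilon,\kappa-\epsilon,L)$ with high probability, for a fixed $L$ and any small $\epsilon>0$. Part 1 follows from Theorem~\ref{upper:thm} and the continuity of $\lambda_*$. Part 2 is Theorem~\ref{lower:thm} with $\kappa+\epsilon$ in place of $\kappa$, because $\rho\sqrt n\asymp r$ and $\rho^2/r\asymp r/n$.
\qed

\section{Conclusion}

When a growing number of components share a support, efficient recovery extends below the BBP transition, as far as the curve $\lambda_*(\kappa)$. Low-degree polynomials stop at the same curve. The obstacle there is not a lack of information. For any $x>0$ and $t=o(n)$, one can search over all sets $J$ of size $t$ for the largest sum of the top $r$ eigenvalues of $Y_J^\T Y_J$. By Lemma~\ref{narrow:lem} this sum is $\beta r+\norm{X_J}_F^2+o(r)$, so the best set captures all but $o(r)$ of the signal energy.

Several matters are left open. Our constants $N$ and $K$ were chosen for ease of proof and are far too large for practice, and we have not tested the method on data. We have not found the exact threshold when $t/n$ is a fixed constant. By analogy with rank one \cite{DKWB}, we expect Theorem~\ref{lower:thm} to hold up to degree of order $t^2/n$, whereas we reach $t/\sqrt n$. Finally, we assume a known noise level common to all columns. The threshold for scale-invariant methods, such as ReFACTor+ of \cite{GSRH}, remains to be found.

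\section*{Supporting Information: Proofs of the lemmas}

We use Wick's formula and three other standard facts.
\begin{itemize}
\item For a standard Gaussian $a$-by-$b$ matrix with $a\ge b$, with probability at least $1-2e^{-u^2/2}$ all singular values lie in \cite{DS}
\begin{equation}\label{DS}
[\sqrt a-\sqrt b-u,\ \sqrt a+\sqrt b+u]\,.
\end{equation}
\item A polynomial $f$ of degree $k$ in Gaussian variables has $\norm f_{L^8}\le7^{k/2}\norm f_{L^2}$ (hypercontractivity) \cite{Janson}.
\item Let $ov$ be an edge of a connected graph with no cut vertex. The vertices can be ordered with $o$ first and $v$ last, so that every other vertex has both an earlier and a later neighbor \cite{LEC}.
\end{itemize}

\paragraph{Proof of Lemma \ref{scalar:lem}.}
The numbers $\gamma_k$ are nondecreasing in both $k$ and $N$. Suppose that their supremum $\gamma>0$ is finite. Monotone convergence in \eqref{gamma} gives $\gamma\ge\kappa\sum_{p\ge1}\lambda^pe^{(p-1)\gamma}$. Then $\lambda e^\gamma<1$ and $1/\lambda\ge e^\gamma+\kappa/\gamma$, which contradicts $\lambda>\lambda_*(\kappa)$.
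\qed

\paragraph{Proof of Lemma \ref{mean:lem}.}
We have $G(\Omega_kG)^{p-1}=B\Sigma(\Sigma B^\T\Omega_kB\Sigma)^{p-1}\Sigma B^\T$. The rows of $B$ outside $S$ vanish, which proves the second claim. Suppose that $F_j^{(k)}(X)\ge\gamma_k$ on $S$. Then $\Sigma B^\T\Omega_kB\Sigma\succeq x^2\exp_N(\gamma_k)I$, so for $j\in S$
\[
\big(G(\Omega_kG)^{p-1}\big)_{jj}\ge x^{2p}\exp_N(\gamma_k)^{p-1}\sqrt{2\kappa/n}\,.
\]
Substituting in \eqref{F} gives $F_j^{(k+1)}(X)\ge\gamma_{k+1}$.
\qed

\paragraph{Proof of Lemma \ref{cactus:lem}.}
Let $\Cc_0$ be empty. A \emph{bouquet} consists of at most $N$ members of $\Cc_k$, with repetition allowed, glued at their roots. Let $\Cc_{k+1}$ consist of the rooted cycles with at most $N$ rows that carry a bouquet at each non-root column vertex. We show by induction that the two formulas hold for $F^{(k)}$, $\gamma_k$ and $\Cc_k$.

Gluing at the root multiplies graph sums and adds $p$ and $c$. A bouquet with $n_\alpha$ copies of each $\alpha$ has $\prod_\alpha n_\alpha!\,|\Aut\alpha|^{n_\alpha}$ automorphisms. So $\exp_N(F_j^{(k)})$ and $\exp_N(\gamma_k)$ are given by the same formulas, summed over bouquets.

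Substituting in \eqref{F} and \eqref{gamma} gives sums over members of $\Cc_{k+1}$ with a direction chosen on the root cycle. If the two directions on $\alpha$ are not isomorphic, then $\alpha$ appears twice. Otherwise it appears once, and only half of its automorphisms preserve the direction. In both cases its coefficient is $2/|\Aut\alpha|$. The factor $2$ turns $\sqrt{\kappa n/2}$ into $\sqrt{2\kappa n}$, and $\kappa$ into $2\kappa$. Take $\Cc=\Cc_N$.
\qed

\paragraph{Proof of Lemma \ref{graph:lem}.}
Allow a root of either type, and give each vertex $v\ne o$ a weight $w_v(\phi(v))$. Put $\nu(w_v)=\norm{B^\T\diag(|w_v|)B}$, with $A$ in place of $B$ for a row vertex. We prove that the weighted sum is at most
\[
L^E\ell^{E-V+1}\prod_{v\ne o}\nu(w_v)
\]
in absolute value. Both claims follow, since $\nu=1$ for the constant weight $1$, and $\nu\le\ell$ for the indicator of one label.

We use induction on $V$, the case $V=1$ being trivial. If there is a cut vertex $v$, the graph is a union of two smaller connected graphs that share only $v$. Both are even, since a graph cannot have exactly one vertex of odd degree, and their values of $E-V+1$ add up. If $v=o$, the sum factors. Otherwise, sum over the piece not containing $o$, with $v$ as its root, and absorb the result $\psi$ into $w_v$. Since $\nu(\psi w_v)\le\norm\psi_\infty\nu(w_v)$, the bound follows.

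Suppose that there is no cut vertex. Choose an edge $ov$ and order the vertices as in \cite{LEC}. Direct all edges forward, except that the chosen edge goes from $v$ to a copy of $o$ placed at the end. Each vertex $u\neq o$ then has $a\ge1$ incoming and $a'\ge1$ outgoing edges. Let $z_i\in\R^r$ be the rows of $A$ or $B$, according to the type of $u$, and define the operator
\[
O_u=\sum_iw_u(i)\,z_i^{\otimes a'}(z_i^{\otimes a})^\T\,.
\]
For a unit vector $h\in(\R^r)^{\otimes a}$, viewed as an $r$-by-$r^{a-1}$ matrix,
\[
\sum_i|w_u(i)|\,\langle z_i^{\otimes a},h\rangle^2\le\ell^{a-1}\sum_i|w_u(i)|\,\norm{h^\T z_i}^2\le\ell^{a-1}\nu(w_u)\,.
\]
By Cauchy--Schwarz, $\norm{O_u}\le\ell^{\deg(u)/2-1}\nu(w_u)$.

Since $X=A\Sigma B^\T$, the weighted sum can be computed with one copy of $\R^r$ per edge. Start from a tensor power of the root's row vector. Apply the $O_u$ in order, each tensored with the identity, and apply $\Sigma$ once along each edge. Finish with an inner product against the root's row vector. The root contributes at most $\ell^{\deg(o)/2}$, and the edges at most $L^E$. Multiplying the norms proves the bound.
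\qed

\paragraph{Proof of Lemma \ref{noise:lem}.}
The score $F(M)$ depends only on $M^\T M$, and the noise is invariant under left rotations. So the joint law of the $T_j$ does not depend on $A$. Take $A$ to be $r$ columns of the discrete cosine transform, whose entries are at most $\sqrt{2/m}$ in absolute value. Since $r\le L\sqrt n$, Lemma~\ref{graph:lem} then applies with $\ell=O(n^{-1/2})$.

\emph{Wick expansion.} The statistic $T_j$ is the average of $F_j(X+\Xi/\sqrt n)$ over the $2K$ matrices $\Xi=Z\pm\mathrm iW_k$. For two of these, $\E\,\Xi_{ij}\Xi'_{ij}$ equals $0$ if $\Xi'=\Xi$, equals $2$ if $\Xi'=\bar\Xi$, and equals $1$ otherwise.

Consider a product of at most four statistics, at no more than two distinct columns. By Lemma~\ref{cactus:lem} and Wick's formula, its expectation is a sum of boundedly many terms. A term is specified by a cactus and a matrix $\Xi$ for each factor, and by a partial matching $\sigma$ of all the edges. Only edges of different cacti are matched. Two matched edges must receive the same labels and contribute $\E\,\Xi_{ij}\Xi'_{ij}/n$. Unmatched edges contribute entries of $X$. In particular $\E T_j=F_j(X)$.

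Group the vertices into \emph{classes}, by identifying corresponding ends of matched edges, and identifying roots with equal labels. A class is \emph{pinned} if it contains a root, and \emph{free} otherwise. If a class contains roots with different labels, the term vanishes and we discard it. The classes and the unmatched edges form the \emph{residual graph}. It is even, since each matched pair removes two edge ends from each class that it meets. The sum over labels factors over its components.

\emph{Counting powers of $n$.} Call a component pinned if it has a pinned class. Suppose that a component has $e$ edges and $f$ free classes, and that its classes contain $s$ non-root vertices in all. Its sum is
\[
\begin{array}{ll}
O(n^{(f-e)/2})&\text{if it is pinned},\\
O(n)=O(n^{(f+1-e)/2})&\text{if it is an isolated free class},\\
O\big((t/n)\,n^{(f+1-e)/2}\big)&\text{if it is unpinned and }e\ge1.
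\end{array}
\]
The first bound is Lemma~\ref{graph:lem}. For the third, root the component at a column class and apply Lemma~\ref{graph:lem}, noting that only $t$ labels of that class contribute.

The number of cycles of a cactus is its number of edges minus its number of non-root vertices. The coefficients in Lemma~\ref{cactus:lem} and the factors $1/n$ from matched pairs thus contribute $O(\prod n^{(e-s)/2})$, the product being over components. Define the \emph{defect} of a component as $s-f$ if it is pinned, and $s-f-1$ if it is not. The term is then
\begin{equation}\label{count}
O\big((t/n)^k\,n^{-(\text{total defect})/2}\big)\,,
\end{equation}
where $k$ counts the unpinned components that have an edge.

Defects are nonnegative. Clearly $s\ge f$. If an unpinned component had $s=f$, its classes would be single vertices, with no matched edges. It would then contain all their neighbors, and hence a root, which is impossible. So every term is $O(1)$.

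Call $\sigma$ \emph{tight} if all defects vanish. Other terms are $O(n^{-1/2})$. For tight $\sigma$:
\begin{itemize}
\item[(a)] pinned classes contain only roots;
\item[(b)] in a pinned component, every free class is a single vertex;
\item[(c)] in an unpinned component, one class has two vertices and all others have one.
\end{itemize}

\emph{The variance.} The variance of $T_j$ is the sum of the terms with two cacti and $\sigma\ne\emptyset$. By \eqref{count}, up to an error $O(t/n+n^{-1/2})$ we need only consider tight $\sigma$ with $k=0$. Every unmatched edge then lies in a pinned component. By (a) and (b), each non-root vertex has either all or none of its edges matched. A cactus remains connected when its root is deleted, and $\sigma\ne\emptyset$, so all edges are matched. By (a) and (c), $\sigma$ is an isomorphism of rooted cacti.

Each isomorphism admits $m^pn^{p-c}$ labelings. The average of $(\E\,\Xi_{ij}\Xi_{ij}')^{2p}$ over $\Xi,\Xi'$ is at most $1+2^d/(2K)=3/2$. These terms therefore sum to at most
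\[
\frac32\sum_{\alpha\in\Cc}\frac{(2\kappa n)^c(x^2/\beta)^{2p}}{|\Aut\alpha|}\cdot\frac{m^pn^{p-c}}{n^{2p}}=\frac32\,\Gamma+o(1)\,.
\]
So $\operatorname{Var}T_j\le2\Gamma$ for all $j$, when $\rho_1$ is small and $n$ is large.

\emph{Different columns decorrelate.} We claim that if a tight $\sigma$ matches an edge of a cactus $\alpha$ to an edge of a cactus $\alpha'$, then their roots have the same label. Let $u$ be the row end of that edge in $\alpha$. By (a)--(c), its class consists of $u$ and one vertex of $\alpha'$, and lies in an unpinned component. Take a path in $\alpha$ from $u$ to the root.

Suppose that its first edge is unmatched. Follow the path to the next vertex $u'$ that is the root or has a matched edge. The class of $u'$ lies in the same component as that of $u$ and differs from it. It is pinned or has two vertices, and either case contradicts the description of that component.

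So the first edge is matched, necessarily into $\alpha'$. Repeating the argument along the path, we find that the root of $\alpha$ shares a class with a vertex of $\alpha'$. By (a), this vertex is the root of $\alpha'$, which proves the claim.

For $j\ne j'$ and $a,b\in\{1,2\}$, the covariance of $T_j^a$ and $T_{j'}^b$ is the sum of the terms that match some cactus rooted at $j$ with some cactus rooted at $j'$. None of these is tight, so the covariance is $O(n^{-1/2})$.

\emph{Concentration.} Put $\Delta_j=T_j-F_j(X)$. We have shown that $\E\Delta_j^2\le2\Gamma$, that $\E\Delta_j^4=O(1)$, and that $\operatorname{Cov}(\Delta_j^2,\Delta_{j'}^2)=O(n^{-1/2})$ for $j\ne j'$. Hence $\sum_j\mu(j)\Delta_j^2$ has mean at most $2\Gamma$ and variance $O(n^{-1/2})$. It is a Gaussian polynomial of bounded degree, so its eighth central moment is $O(n^{-2})$. Markov's inequality finishes the proof.
\qed

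\paragraph{Proof of Lemma \ref{narrow:lem}.}
It suffices to treat $|J|=\lfloor\eta n\rfloor$. Put $h=\eta\log(e/\eta)$. There are at most $e^{hn}$ such sets. Apply \eqref{DS} with $u=2\sqrt{hn}$ to $Z_J$ and to $Z_J^\T A$, and recall that $r\le L\sqrt n$. Except with probability $4e^{-hn}$, both $\norm{Z_J^\T Z_J/n-\beta I}$ and $\norm{A^\T Z_J}/\sqrt n$ are $O(\sqrt h)+o(1)$ for all $J$. Finally, $\norm{X_J^\T Z_J}\le L\norm{A^\T Z_J}$. Take $\eta$ small.
\qed

\paragraph{Proof of Lemma \ref{dual:lem}.}
Put $\bar X=\sqrt nX$, so that $\bar X_{ij}=\sqrt\theta\,s_j\langle\xi_i,\zeta_j\rangle$, and write $\bar X^\alpha=\prod\bar X_{ij}^{\alpha_{ij}}$. Fix a column $j$ and a target $\tau=s_j\bar X^e$, where $e$ is either zero or a single edge in column $j$. Let $U(\alpha)=\col(\alpha)\cup\{j\}$, and let $\alpha_U$ be the restriction of $\alpha$ to the columns in $U$.

A pairing \emph{joins} two columns if, at some row, it pairs an edge of one with an edge of the other. Let $\Mc^\circ(\alpha)$ be the sum \eqref{wick} over those pairings whose joins connect all of $U(\alpha)$. Thus $\Mc^\circ(0)=1$ and $0\le\Mc^\circ\le\Mc$. For $\alpha\ne0$, it vanishes unless $\alpha$ is connected and contains $j$. Sorting pairings by the set of columns that they connect to $j$ gives
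\begin{equation}\label{split}
\Mc(\alpha)=\sum_{j\in U\subseteq U(\alpha)}\Mc^\circ(\alpha_U)\,\Mc(\alpha-\alpha_U)\,.
\end{equation}
Let $\He_\alpha$ denote the product of monic Hermite polynomials with degrees $\alpha_{ij}$. Define
\[
\Psi=\sum_{|\alpha|\le D}k(\alpha)\,\frac{\He_\alpha(Z)}{\alpha!}\prod_{l\in U(\alpha)}\frac{1-s_l}{1-\rho}\,,\qquad k(\alpha)=\rho^{|U(\alpha)|}\,\theta^{|\alpha+e|/2}\,\Mc^\circ(\alpha+e)\,.
\]
We claim that $\E f\Psi=\E f\tau$ for every polynomial $f(Y)$ of degree at most $D$. It suffices to check this for
\[
f=\He_\alpha(\bar X+Z)=\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}\bar X^{\alpha-\alpha'}\He_{\alpha'}(Z)\,.
\]
By orthogonality,
\[
\E f\Psi=\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}k(\alpha')\,\E\big[\bar X^{\alpha-\alpha'}\,\big|\,s=0\text{ on }U(\alpha')\big]\,.
\]
A term vanishes unless $\alpha-\alpha'$ avoids the columns $U(\alpha')$, that is, unless $\alpha'=\alpha_U$ with $j\in U\subseteq U(\alpha)$. The binomial coefficient is then $1$, and the conditioning has no effect. By \eqref{split}, applied to $\alpha+e$, the sum equals $\rho^{|U(\alpha)|}\theta^{|\alpha+e|/2}\Mc(\alpha+e)=\E\tau\bar X^\alpha=\E f\tau$. This proves the claim.

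It follows that
\[
\E(f-\tau)^2=\E\tau^2-\E\Psi^2+\E(f-\Psi)^2\ge\E\tau^2-\E\Psi^2\,,\qquad
\E\Psi^2=\sum_{|\alpha|\le D}\frac{k(\alpha)^2}{\alpha!\,(1-\rho)^{|U(\alpha)|}}\,.
\]
For $\tau=s_1$ we get $\E\Psi^2\le\bar\rho+Q$. For $\tau=\bar X_{ij}$, sum over all entries and use $\sum_{e\le\alpha}1/(\alpha-e)!=|\alpha|/\alpha!$. The total is at most the sum of $|\alpha|\wt(\alpha)$ over connected $\alpha$ with $|\alpha|\le D+1$. Only even $|\alpha|$ contribute, so $|\alpha|\le2D$. By symmetry among the columns, the total is at most $nQ$. Dividing by $n$ returns us to the scale of $X$.
\qed

\paragraph{Proof of Lemma \ref{moment:lem}.}
Define $\Mc$ by the sum in \eqref{wick} for any even graph without isolated vertices. Let $z=E-V+\#\text{components}$. We show by induction on $E-V$ that
\[
\Mc\le r^z(1+E/r)^{E-V}\,,
\]
which implies the lemma. If all degrees are two, then $\Mc=r^z$.

Otherwise take a vertex $v$ of degree $k\ge4$ and an edge $e$ at $v$. For each of the $k-1$ other edges $e'$ at $v$, form a graph by moving $e$ and $e'$ from $v$ to a new vertex. Then $\Mc$ is the sum of its values on these graphs. Each move lowers $E-V$ by one. It also lowers $z$ by one, unless it disconnects the new vertex from $v$, in which case $z$ is unchanged.

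The latter happens for at most one $e'$. Indeed, delete $v$ and consider the component that contains the other end of $e$. It sends an even number of edges to $v$, and disconnection forces these to be exactly $e$ and $e'$. The induction step now follows from $r^z+(k-2)r^{z-1}\le r^z(1+E/r)$.
\qed

\begin{thebibliography}{99}
\small
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 2005.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 2012.
\bibitem{Rahmani} E. Rahmani et al. Sparse PCA corrects for cell type heterogeneity in epigenome-wide association studies. \emph{Nature Methods}, 2016.
\bibitem{GSRH} M. Gavish, R. Schweiger, E. Rahmani and E. Halperin. ReFACTor: Practical low-rank matrix estimation under column-sparsity. arXiv preprint, 2017.
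\bibitem{JL} I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.}, 2009.
\bibitem{CMW} T. T. Cai, Z. Ma and Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. \emph{Ann. Statist.}, 2013.
\bibitem{VL} V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 2013.
\bibitem{AW} A. A. Amini and M. J. Wainwright. High-dimensional analysis of semidefinite relaxations for sparse principal components. \emph{Ann. Statist.}, 2009.
\bibitem{DM16} Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{FMR} M. J. Feldman, T. Misiakiewicz and E. Romanov. Sparse PCA: Phase transitions in the critical regime. arXiv:2412.21038.
\bibitem{Novikov} G. Novikov. Sparse PCA beyond covariance thresholding. \emph{COLT}, 2023.
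\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
\bibitem{SohnWein} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\bibitem{SchrammWein} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{MW} A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
\bibitem{Li} Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
\bibitem{DM15} Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Found. Comput. Math.}, 2015.
\bibitem{HWX} B. Hajek, Y. Wu and J. Xu. Submatrix localization via message passing. \emph{J. Mach. Learn. Res.}, 2018.
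\bibitem{HSSS} S. B. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors. \emph{STOC}, 2016.
\bibitem{NS} S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. \emph{J. Amer. Statist. Assoc.}, 2002.
\bibitem{CDM} G. C\'ebron, A. Dahlqvist and C. Male. Traffic distributions and independence II: Universal constructions for traffic spaces. \emph{Doc. Math.}, 2024.
\bibitem{MS} J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 2012.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
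\bibitem{LEC} A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. In \emph{Theory of Graphs (Rome, 1966)}, 1967.
\end{thebibliography}

\end{document}
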